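# The Exact, Depth-Free Privacy Budget of Multiplicative Residual Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual perturbation protects a ResNet by injecting additive or multiplicative Gaussian noise into its residual mappings. However, the known guarantee for multiplicative noise deteriorates with depth and uses only a lower bound on the noise amplitude. In this paper, we determine how prediction privacy depends on the shape of the noise. Consider the stochastic differential equation (SDE) model with coordinatewise noise amplitude $\sigma(x)$ and arbitrary residual mappings bounded by $B$. We prove that the pure differential privacy budget of releasing $k$ features is exactly $2kB\int_{\mathbb R}\sigma^{-2}$, at every depth and every width. This is infinite for additive noise. It equals $8kB/(\gamma^2\eta)$ for multiplicative noise with coefficient $\gamma$ and floor $\eta$. We also prove an amplification bound for ensembles, and depth-free $(\epsilon,\delta)$ guarantees for the discrete network at every noise coefficient but one.

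## I. Introduction

The predictions of a deep network can reveal its training data [2]. Differential privacy (DP) [3] limits this leakage. When the weights stay hidden, it is enough to make the predictions private [4].

Tao, Ling, Shi and Wang [1] propose to perturb every residual mapping of a ResNet. Their Strategy I uses noise of constant amplitude. Their Strategy II, in the form they analyze, uses amplitude $\gamma\max(|x|,\eta)$ at a feature with value $x$. For $M$ residual mappings bounded by $B$, their Theorem 2 gives $(\epsilon,\delta)$-private prediction when, up to a constant and for $\epsilon\le1$,

$$\gamma\eta\gtrsim B\sqrt{M\log(1/\delta)}/\epsilon. \tag{1}$$

The proof replaces the amplitude by its minimum $\gamma\eta$ and composes over the layers. The same argument applies to additive noise, where the constant mappings $\pm Be_1$ show that the factor $\sqrt M$ is necessary. *We ask what privacy is gained by letting the noise depend on the features, and which property of the noise measures the gain.*

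### A. Our Contribution

For the SDE model, the answer is the single number $m=\int_{\mathbb R}\sigma(x)^{-2}dx$. Our results assume nothing about the residual mappings except measurability and a bound on their size.

- **Exact budget.** The best pure DP budget ($\delta=0$) for $k$ released features is $2kBm$, whatever the depth and width. So Strategy II is purely private although it is driven by Gaussian noise, while Strategy I is not.
- **Ensembles.** Averaging $N$ separately trained residual mappings of width $d$ gives a budget of at most $\log(1+(e^{2dBm}-1)/N)$.
- **Discrete networks.** There is a critical coefficient $\gamma_*\approx1.556$. Up to constants, the depth $M$ in (1) can be replaced by $\gamma^{-2}\log(1/\delta)$ below $\gamma_*$, and by $\log(d/\delta)$ above it.

### B. Related Work

Privacy amplification by iteration [5] exploits the fact that intermediate states are hidden. Bounds that are uniform in time are known under strong convexity [6] and on bounded domains [7]–[10]. Koloskova et al. [11] allow arbitrary clipped updates, and their bound is uniform in time when weight decay contracts the state. These results concern additive noise and give Rényi or approximate DP. Ganesh, Thakurta and Upadhyay [12] obtain pure DP for the stationary law of a Langevin diffusion, which is an exponential mechanism [13], and approximate DP at finite times. Our main theorem gives pure DP at every finite time, with the exact constant. It needs no projection, restoring drift or gradient structure.

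In probability, the closest results are the optimal density bounds of Qian and Zheng [14] and of Baños and Krühner [15] for Brownian motion with bounded drift. The latter authors also treat one-dimensional Lipschitz noise amplitudes by reducing to that case. The ratio of their upper and lower bounds is unbounded, so it yields no pure DP. We bound the ratio of two laws directly, uniformly in the time, the starting point and the event. We know of no earlier form of this inequality or of the particle argument that proves it.

The ensemble follows the subsample-and-aggregate idea [16], [17]. Our bound for it has the same form as amplification by subsampling [18]. For discrete networks, we combine two existing techniques: contraction in a reweighted metric, as in Chen and Wang [19], and shifting over the last iterations, as in [5], [7].

### C. Organization

Sec. II defines the models and Sec. III states the guarantees. Sec. IV contains the proofs, and Sec. V lists what remains open. We report no experiments.

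### D. Notations

Subscripts on vectors index coordinates, and superscripts index layers. The standard basis of $\mathbb R^d$ is $e_1,\dots,e_d$, and $\odot$ is the Hadamard product. Scalar functions act on vectors coordinatewise. For a vector field, $\|F\|_2\le B$ and $\|F\|_\infty\le B$ mean that every value of $F$ obeys the bound in the $\ell_2$ or $\ell_\infty$ norm. Throughout, $B>0$, and all maps and events are Borel.

## II. Algorithms

### A. Residual Perturbation with a Noise Profile

A *noise profile* is a Lipschitz function $\sigma:\mathbb R\to(0,\infty)$ with $\inf\sigma>0$. Its *mass* is

$$m=\int_{\mathbb R}\frac{dx}{\sigma(x)^2}\in(0,\infty].$$

Given a query $\hat x\in\mathbb R^d$, the perturbed ResNet computes

$$x^{i+1}=x^i+F^i(x^i)+\sigma(x^i)\odot n^i,\qquad x^0=\hat x,\quad 0\le i<M, \tag{2}$$

with independent $n^i\sim\mathcal N(0,I)$. Its SDE analogue is

$$dx(t)=F(t,x(t))\,dt+\sigma(x(t))\odot dW(t),\qquad x(0)=\hat x,\quad 0\le t\le T, \tag{3}$$

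where $W$ is a standard Brownian motion in $\mathbb R^d$. For bounded $F$, Girsanov's theorem gives a weak solution that is unique in law. The training data enter only through the residual mapping $F$.

*a) Strategy I.* Here $\sigma=\gamma$, so $m=\infty$.

*b) Strategy II.* Here $\sigma(x)=\gamma\max(|x|,\eta)$ with $\eta>0$, so $m=4/(\gamma^2\eta)$. In [1] the amplitude also carries the sign of $x$, which does not change the law.

### B. Model Ensemble

Split the training set by index into $N$ disjoint parts. On each part, train a residual mapping $F^{(a)}$ with $\|F^{(a)}\|_\infty\le B$ by any method. Answer a query by running (3) once with

$$F=\frac1N\sum_{a=1}^NF^{(a)}. \tag{4}$$

This averages the residual mappings, whereas the ensembles in [1] combine whole networks.

## III. Main Theory

### A. The Exact Privacy Budget of the SDE

**Definition 1.** Two laws $P,P'$ are *$(\epsilon,\delta)$-close* if $P(O)\le e^\epsilon P'(O)+\delta$ and $P'(O)\le e^\epsilon P(O)+\delta$ for every event $O$.

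For $1\le k\le d$, let $P^F_k$ be the law of the first $k$ coordinates of $x(T)$. As in [1, Theorem 2], we compare two arbitrary networks.

**Definition 2.** The *pure budget* $\epsilon^*(T,d,k)$ is the least $\epsilon\in[0,\infty]$ such that $P_k^F$ and $P_k^{F'}$ are $(\epsilon,0)$-close for every query and all $F,F'$ with $\|F\|_2,\|F'\|_2\le B$.

**Theorem 1.** *For every noise profile, every $T>0$ and all $1\le k\le d$,*

$$\epsilon^*(T,d,k)=2kB\int_{\mathbb R}\frac{dx}{\sigma(x)^2}.$$

*The value is unchanged if the residual mappings are only required to satisfy $\|F\|_\infty,\|F'\|_\infty\le B$.*

We prove Theorem 1 in Sec. IV-A. The $d-k$ hidden features cost nothing, however they interact with the released ones. Table I evaluates the budget on a family that joins the two strategies. Pure DP appears exactly when the noise grows faster than $\sqrt{|x|}$.

**Table I.** The pure budget for $\sigma(x)=\gamma\eta\max(|x|/\eta,1)^a$.

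| Exponent | Budget at every depth and width |
|---|---|
| $0\le a\le1/2$, including Strategy I | $\infty$ |
| $1/2<a<1$ | $\dfrac{a}{2a-1}\cdot\dfrac{8kB}{\gamma^2\eta}$ |
| $a=1$, Strategy II | $\dfrac{8kB}{\gamma^2\eta}$ |

The constant can be recognized at equilibrium. Take $d=1$, $m<\infty$ and $F=\pm B$. The stationary densities are proportional to $\sigma(x)^{-2}\exp(\pm2B\int_0^x\sigma^{-2})$, and their ratio has supremum $e^{2Bm}$. Theorem 1 says that neither depth-dependent weights nor interaction between features can beat this value per coordinate. It also says that the value is already approached at arbitrarily small depth.

### B. Privacy Guarantee for the Ensemble

Theorem 1 compares unrelated networks, so a small budget also limits the influence of the whole training set. The next result separates the influence of one record from that of the whole set.

**Theorem 2.** *Let $m<\infty$ and $0<q\le1$, and suppose that*

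$$\|F\|_\infty\le B,\qquad\|F'\|_\infty\le B,\qquad\|F-F'\|_\infty\le2qB. \tag{5}$$

*Then, for every $T>0$, every query and every event $O\subseteq\mathbb R^d$,*

$$P_d^F(O)\le\bigl(1+q(e^{2dBm}-1)\bigr)P_d^{F'}(O). \tag{6}$$

*In particular, the answer of the ensemble (4) is $(\epsilon,0)$-DP under replacement of one training record, with $\epsilon=\log\bigl(1+(e^{2dBm}-1)/N\bigr)$.*

The proof is in Sec. IV-B. Theorem 1, applied with $qB$ in place of $B$, shows that no budget below $2qdBm$ is possible under (5). So the budget in (6) is exact for $q=1$, and is optimal within a factor $e-1$ whenever $2dBm\le1$. We do not claim that it is sharp otherwise.

### C. Privacy Guarantee for the Discrete Network

The recursion (2) is not purely private even for one layer, but its budget is still free of the depth. For a scalar standard Gaussian $n$, put

$$\lambda(\gamma)=\mathbb E\log|1+\gamma n|.$$

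This is the familiar growth exponent of the Euler–Maruyama scheme [20]. It is negative on $(0,\gamma_*)$ and positive on $(\gamma_*,\infty)$, where numerically $\gamma_*\approx1.556$.

**Theorem 3.** *Let $0<\epsilon\le1$ and $0<\delta<1$. Run two networks (2) with Strategy II on the same query, with all residual mappings bounded by $B$ in $\ell_2$ norm. For every depth $M$, the two laws of $x^M\in\mathbb R^d$ are $(\epsilon,\delta)$-close in each of the following cases.*

*(a) $\gamma\le\gamma_0<\gamma_*$ and $\gamma^2\eta\ge CB\log(8/\delta)/\epsilon$, where $C$ depends only on $\gamma_0$.*

*(b) $\gamma>\gamma_*$ and $\eta\ge CB\sqrt{\log(8d/\delta)\log(8/\delta)}/\epsilon$, where $C$ depends only on $\gamma$. In this case the laws of the whole trajectories are also $(\epsilon,\delta)$-close.*

We prove Theorem 3 in Sec. IV-C. Part (a) releases all $d$ features, and its condition involves neither $d$ nor $M$. It is governed by the same ratio $B/(\gamma^2\eta)$ as Theorem 1.

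### D. Remark on the Privacy Budget

All three guarantees concern one query to a network whose weights are hidden. Repeated queries compose in the usual way. A public readout is post-processing. A trained readout $w^\top x^M+\pi\|x^M\|_2\,n$, with $\|w\|_2\le a$ and noise coefficient $\pi$, adds one Gaussian mechanism with sensitivity-to-noise ratio at most $2a/\pi$. That cost is also independent of the depth.

## IV. Technical Proofs

### A. Proof of Theorem 1

#### 1) A lattice inequality

We first work with a Markov chain. The idea is to surround each feature with a Poisson cloud of driftless *decoy* particles, and to take the minimum of the value function over all particles. This minimum tends to drop whenever two particles meet, and the drop pays for the change of drift.

Choose $\kappa>0$ with $\tau:=2B\kappa/\inf\sigma^2<1$, and let $\Lambda$ be a finite interval of $\kappa\mathbb Z$. For $v\in\Lambda$, set

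$$r(v)=\frac{\sigma(v)^2}{2\kappa^2},\qquad\beta=\frac B\kappa,\qquad\nu(v)=\frac{\beta}{(1-\tau)r(v)}=\frac{2B\kappa}{(1-\tau)\sigma(v)^2}.$$

Since $\beta\le\tau r(v)$, we have

$$\nu(v)\bigl(r(v)-\beta\bigr)\ge\beta. \tag{7}$$

For a function $f$ on $\Lambda^d$, let $D_j^\pm f(x)=f(x\pm\kappa e_j)-f(x)$. We set this to zero when $x\pm\kappa e_j\notin\Lambda^d$. The *$F$-chain* on $\Lambda^d$ has generator

$$\mathcal L_t^Ff(x)=\sum_{j=1}^d\sum_\pm\Bigl(r(x_j)\pm\frac{F_j(t,x)}{2\kappa}\Bigr)D_j^\pm f(x).$$

If $\|F\|_\infty\le B$, each rate is within $\beta/2$ of $r(x_j)$, and so is positive.

**Lemma 1.** *Assume (5). Let $X$ and $X'$ be the $F$-chain and the $F'$-chain started at the same point. For every $f\ge0$,*

$$\mathbb Ef(X_T)\le Z\,\mathbb Ef(X'_T),\qquad Z=1+q\Bigl(\exp\Bigl(d\sum_{v\in\Lambda}\nu(v)\Bigr)-1\Bigr).$$

*Proof.* Let $h_t(y)\ge0$ be the expectation of $f(X'_T)$ when $X'$ starts from $y$ at time $t$. It is Lipschitz in $t$, with $h_T=f$ and $\partial_th_t=-\mathcal L_t^{F'}h_t$ for almost every $t$.

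*Step 1: a majorant of $h$.* A decoy configuration $\xi$ specifies a number $\xi_j(v)\in\{0,1,\dots\}$ of decoys of type $j$ at site $v$, for each $j\le d$ and $v\in\Lambda$. Give it the weight

$$w(0)=1,\qquad w(\xi)=q\prod_{j,v}\frac{\nu(v)^{\xi_j(v)}}{\xi_j(v)!}\quad\text{for }\xi\ne0.$$

Then $\sum_\xi w(\xi)=Z$. Given $x\in\Lambda^d$, the *particles of type $j$* are the decoys of type $j$ together with one real particle at $x_j$. Let $S_j$ be the set of sites they occupy, and put $S(x,\xi)=S_1\times\dots\times S_d$. Define

$$H_t(x,\xi)=\min_{y\in S(x,\xi)}h_t(y),\qquad U_t(x)=\sum_\xi w(\xi)H_t(x,\xi).$$

We have $S(x,0)=\{x\}$, and $x\in S(x,\xi)$ always. Hence $h_t\le U_t\le Zh_t$.

It suffices to prove that, for almost every $t$,

$$(\partial_t+\mathcal L_t^F)U_t\le0. \tag{8}$$

Indeed, (8) gives $\mathbb Ef(X_T)\le\mathbb EU_T(X_T)\le U_0(X_0)\le Zh_0(X_0)$.

*Step 2: moving the decoys.* Let $\mathcal D$ be the generator under which each decoy at $v$ jumps to each neighbor in $\Lambda$ at rate $r(v)$. Suppose that $\xi'$ comes from $\xi$ by moving a decoy of type $j$ from $v$ to $v'$. Because $\nu r$ is constant,

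$$w(\xi)\,\xi_j(v)\,r(v)=w(\xi')\,\xi'_j(v')\,r(v').$$

Thus $\sum_\xi w(\xi)\,\mathcal DH_t(x,\xi)=0$, and the sum converges absolutely. Consequently,

$$(\partial_t+\mathcal L_t^F)U_t(x)=\sum_\xi w(\xi)\,(\partial_t+\mathcal L_t^F+\mathcal D)H_t(x,\xi). \tag{9}$$

There are only finitely many possible sets $S$. So, for almost every $t$, all the functions $H_t(x,\xi)$ are differentiable in $t$ and the equation for $h_t$ holds. Fix such a $t$, and fix $x$.

Let $y=y(\xi)$ be the lexicographically first minimizer of $h_t$ on $S(x,\xi)$. It depends on $\xi$ only through this set. We have $H_s\le h_s(y)$ for all $s$, with equality at $s=t$, so $\partial_tH_t=-\mathcal L_t^{F'}h_t(y)$.

The right side of (9) is therefore $\sum_j\sum_\xi w(\xi)R_j(\xi)$, where

$$R_j(\xi)=\sum_{\text{jumps of type }j}(\text{rate})\cdot(\text{change in }H_t)-\sum_\pm\Bigl(r(y_j)\pm\frac{F'_j(t,y)}{2\kappa}\Bigr)D_j^\pm h_t(y).$$

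Fix $j$, and put $g(\xi)=|D_j^+h_t(y)|+|D_j^-h_t(y)|$. A jump of type $j$ from a site other than $y_j$ keeps $y$ in $S$. It cannot increase $H_t$, so we discard all such jumps.

*Step 3: exactly one particle of type $j$ is at $y_j$.* Its jump by $\pm\kappa$ puts $y\pm\kappa e_j$ into $S$. The change in $H_t$ is thus at most $D_j^\pm h_t(y)$. Comparing rates gives

$$R_j(\xi)\le c(\xi)g(\xi),\qquad c(\xi)=\begin{cases}\beta/2&\text{if the particle is a decoy},\\ \beta&\text{if it is real and }\xi\ne0,\\ q\beta&\text{if }\xi=0.\end{cases} \tag{10}$$

In the last case $y=x$, so the third bound in (5) applies.

*Step 4: at least two particles of type $j$ are at $y_j$.* After one of them jumps by $\pm\kappa$, both $y$ and $y\pm\kappa e_j$ lie in $S$. With $D=D_j^\pm h_t(y)$, the change in $H_t$ is at most $\min(0,D)$.

Write $r=r(y_j)$. These jumps have total rate at least $2r-\beta/2$ in each direction. Since $2\min(0,D)-D=-|D|$, each direction contributes at most

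$$(2r-\beta/2)\min(0,D)-rD+\tfrac\beta2|D|\le-(r-\beta)|D|.$$

Hence

$$R_j(\xi)\le-\bigl(r(y_j)-\beta\bigr)g(\xi)\le0. \tag{11}$$

*Step 5: pairing.* For $\xi$ as in Step 3, form $\xi^+$ by adding a decoy of type $j$ at $y_j$. This leaves $S$, $y$ and $g$ unchanged, and $\xi^+$ falls under Step 4. The map $\xi\mapsto\xi^+$ is injective, because removing a decoy of type $j$ at $y_j(\xi^+)$ recovers $\xi$.

In the three cases of (10), the ratio $w(\xi^+)/w(\xi)$ equals $\nu(y_j)/2$, $\nu(y_j)$ and $q\nu(y_j)$, respectively. In every case it equals $\nu(y_j)c(\xi)/\beta$. By (7), (10) and (11),

$$w(\xi)R_j(\xi)+w(\xi^+)R_j(\xi^+)\le w(\xi)c(\xi)g(\xi)\Bigl(1-\frac{\nu(y_j)(r(y_j)-\beta)}{\beta}\Bigr)\le0.$$

Every unpaired configuration falls under Step 4 and contributes a nonpositive term. Summing over $\xi$ and $j$ proves (8). ∎

#### 2) The upper bound

We may assume $m<\infty$. Suppose $\|F\|_\infty,\|F'\|_\infty\le B$.

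*Removing the hidden features.* Let $X^{(k)}$ denote the first $k$ coordinates of the $F$-chain. For $j\le k$, define

$$\bar F_j(t,z)=\mathbb E\bigl[F_j(t,X_t)\mid X_t^{(k)}=z\bigr],$$

with value zero when the condition has probability zero. Then $\|\bar F\|_\infty\le B$.

Sum the forward equation of $X$ over the other coordinates. The result is the forward equation of the $\bar F$-chain on $\Lambda^k$. This linear ODE has a unique solution, so $X_T^{(k)}$ has the law of that chain at time $T$. The same holds for $F'$. Lemma 1, in dimension $k$ and with $q=1$, now gives

$$\mathbb Ef(X_T^{(k)})\le\exp\Bigl(k\sum_{v\in\Lambda}\nu(v)\Bigr)\,\mathbb Ef(X_T'^{(k)})\qquad(f\ge0). \tag{12}$$

*Passing to the SDE.* First let $F$ and $F'$ be continuous. Send $\kappa\to0$, with starting points tending to $\hat x$. Let the endpoints of $\Lambda$ tend to $\pm\infty$ slowly enough that the Riemann sums $\sum_v\nu(v)$ tend to $2Bm$.

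Away from the boundary, the $F$-chain has drift $F$, covariance rate $\operatorname{diag}(\sigma(x_j)^2)$, and jumps of size $\kappa$. We use the diffusion approximation theorem [21, Ch. 7, Theorem 4.1], with time as an extra coordinate. It gives weak convergence when the jumps vanish and the drift and covariance converge locally to the continuous coefficients of a well-posed martingale problem. So both chains converge to the corresponding solutions of (3).

Thus (12) passes to the limit for bounded continuous $f\ge0$. This implies $P_k^F\le e^{2kBm}P_k^{F'}$ as measures.

*Measurable residual mappings.* Let $\Psi(x)=\int_0^x\sigma^{-1}$. This is a bijection of $\mathbb R$, since $\sigma$ grows at most linearly. Fix a bounded Borel version of the derivative $\sigma'$. Itô's formula, which holds for functions with a Lipschitz derivative, gives

$$d\Psi(x_j)=\Bigl(\frac{F_j}{\sigma(x_j)}-\frac{\sigma'(x_j)}2\Bigr)dt+dW_j. \tag{13}$$

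The drift here is bounded, so $x(t)$ has a Lebesgue density for $t>0$.

Extend $F$ and $F'$ by zero outside $[0,T]$, and mollify both in $(t,x)$ with the same kernel. This preserves (5), and the mollifications converge almost everywhere. Their Girsanov densities relative to the driftless process therefore converge in probability. By Scheffé's lemma, they converge in $L^1$. The inequality thus holds for all Borel $F,F'$, and $\epsilon^*\le2kBm$.

#### 3) The lower bound

First take $d=1$. Fix $0\le t_1<t_*<t_2\le T$. Let $\mathbb P^\pm$ be the path laws with drifts $\pm B\mathbf 1_{[t_1,t_2)}(t)$ and a common starting point. Girsanov's theorem and Itô's formula for $\int_0^x\sigma^{-2}$ give

$$\log\frac{d\mathbb P^+}{d\mathbb P^-}=2B\int_{t_1}^{t_2}\frac{dx(t)}{\sigma(x(t))^2}=2B\int_{x(t_1)}^{x(t_2)}\frac{dz}{\sigma(z)^2}+2B\int_{t_1}^{t_2}\frac{\sigma'(x(t))}{\sigma(x(t))}\,dt. \tag{14}$$

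For large $v$, choose the query and the event

$$\hat x=\Psi^{-1}(-vt_*),\qquad O_v=\{\Psi(x(T))\ge v(T-t_*)\}.$$

By (13), under $\mathbb P^-$ we have $|\Psi(x(t))+vt_*-W(t)|\le K$ on $[0,T]$, where $K$ does not depend on $v$. Define

$$G_v=\Bigl\{\sup_{t\le T}|\Psi(x(t))-v(t-t_*)|\le v^{3/4}+K\Bigr\}.$$

The event $O_v$ contains $\{W(T)-vT\ge K\}$. On $O_v\setminus G_v$, we have $W(T)-vT\ge-K$ and $\sup_t|W(t)-vt|>v^{3/4}$. The Cameron–Martin formula and the Gaussian maximal inequality give

$$\mathbb P^-(O_v)\ge e^{-v^2T/2-(K+1)v}\,\mathbb P(K\le W(T)\le K+1),$$

$$\mathbb P^-(O_v\setminus G_v)\le2e^{-v^2T/2+Kv-v^{3/2}/(2T)}.$$

Hence $\mathbb P^-(G_v\mid O_v)\to1$ as $v\to\infty$.

Uniformly on $G_v$, $x(t)$ tends to $-\infty$ for each $t<t_*$, and to $+\infty$ for each $t>t_*$. So the first term on the right of (14) tends to $2Bm$, which may be infinite. The second term is bounded.

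If $m<\infty$, then $\sigma^{-2}$ is integrable and Lipschitz, so $\sigma(z)\to\infty$ as $|z|\to\infty$. The second term then tends to zero by dominated convergence. In both cases,

$$\liminf_{v\to\infty}\frac{\mathbb P^+(O_v)}{\mathbb P^-(O_v)}=\liminf_{v\to\infty}\mathbb E^-\Bigl[\frac{d\mathbb P^+}{d\mathbb P^-}\Bigm|O_v\Bigr]\ge e^{2Bm}.$$

For general $d$ and $k$, choose disjoint nondegenerate intervals $I_1,\dots,I_k\subseteq[0,T]$ and set

$$F(t,x)=B\sum_{j=1}^k\mathbf 1_{I_j}(t)\,e_j,\qquad F'=-F.$$

These mappings consist only of biases, and $\|F\|_2=\|F'\|_2\le B$. The coordinates are independent. Apply the one-dimensional construction to coordinate $j$ with the interval $I_j$, and take the product event. The ratios multiply, so $\epsilon^*\ge2kBm$. ∎

### B. Proof of Theorem 2

Apply Lemma 1 in dimension $d$, and pass to the limit as in Sec. IV-A2. The constant $Z$ tends to $1+q(e^{2dBm}-1)$, which gives (6).

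For the ensemble, fix the random seeds used in training. Replacing one record changes only one term of (4), so (5) holds with $q=1/N$. Averaging (6) over the seeds proves the last claim. ∎

### C. Proof of Theorem 3

Dividing the features by $\eta$ replaces $B$ by $B/\eta$. We may therefore assume $\eta=1$. Write $s(x)=\max(|x|,1)$ and $p=\log(8/\delta)>2$.

We first check the sign pattern of $\lambda$. Put $b=1/\gamma$ and $g(b)=\mathbb E\log|b+n|$, so that $\lambda=g(b)-\log b$. The derivative $g'(b)=e^{-b^2/2}\int_0^be^{t^2/2}dt$ is a rescaled Dawson integral. It satisfies $g''=1-bg'$, and it first increases and then decreases. Thus $d\lambda/db=-g''/b$ is first negative and then positive. Since $\lambda\to\infty$ as $b\to0$ and $\lambda\to0$ as $b\to\infty$, there is exactly one zero, with the stated signs.

#### 1) Some lemmas

We use three facts about the Rényi divergence $D_\alpha$, $\alpha>1$ [22].

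- Post-processing does not increase it.
- Uniform bounds for conditional laws add under adaptive composition.
- If $D_\alpha(P\|P')\le\epsilon_0$, then $P(O)\le e^{\epsilon_0+p/(\alpha-1)}P'(O)+e^{-p}$ for all $O$.

**Lemma 2.** *If $\alpha|t|\le1/8$, then*

$$D_\alpha\bigl(\mathcal N(\mu_1,e^{2t}\varsigma^2)\,\big\|\,\mathcal N(\mu_0,\varsigma^2)\bigr)\le\alpha(\mu_1-\mu_0)^2/\varsigma^2+5\alpha t^2.$$

*Proof.* Put $z=(\alpha-1)(e^{2t}-1)$. Then $|z|\le3(\alpha-1)|t|\le3/8$. Gaussian integration shows that the divergence equals

$$\frac{\alpha(\mu_1-\mu_0)^2}{2\varsigma^2(1-z)}-t-\frac{\log(1-z)}{2(\alpha-1)}.$$

Now use $-\log(1-z)\le z+z^2$ and $(e^{2t}-1)/2-t\le2t^2$. ∎

For scalar $x$ and $n$, let $\Phi_n(x)=x+\gamma s(x)n$. For $|x|\ne1$, let

$$J_n(x)=\frac{|\Phi_n'(x)|\,s(x)}{s(\Phi_n(x))}.$$

If $|x|<1$, then $J_n(x)=1/s(\Phi_n(x))$. If $|x|>1$, then $\Phi_n(x)=x\Phi'_n(x)$, so $J_n(x)=\min(|\Phi_n(x)|,1)$. In both cases $J_n\le1$.

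**Lemma 3.** *Let $\gamma_0<\gamma_*$. There are $\theta\in(0,1/2]$ and $c>0$, depending only on $\gamma_0$, such that the function*

$$V(x)=\begin{cases}(7-x^2)/6,&|x|\le1,\\|x|^\theta,&|x|\ge1\end{cases}$$

*satisfies $\mathbb E[V(\Phi_n(x))J_n(x)^2]\le(1-c\gamma^2)V(x)$ for all $\gamma\le\gamma_0$ and $|x|\ne1$.*

*Proof.* We first choose $\theta$ and $c$ so that

$$\mathbb E|1+\gamma n|^\theta\le1-c\gamma^2\qquad(0<\gamma\le\gamma_0). \tag{15}$$

There is a constant $A$ with $|1+t|^{1/2}\le1+t/2-t^2/8+A|t|^3$ for all real $t$. This gives (15) for $\theta=1/2$ on some interval $(0,\gamma_1]$. Jensen's inequality extends it there to each smaller $\theta$, with a smaller $c$. On $[\gamma_1,\gamma_0]$, we have $\mathbb E|1+\gamma n|^\theta=1+\theta\lambda(\gamma)+O(\theta^2)$ uniformly, and $\max\lambda<0$. So (15) holds for small enough $\theta$ and $c$.

Next, the identity $t(7-t^2)-6=-(t-1)(t-2)(t+3)$ shows that $t(7-t^2)\le6$ on $[0,1]$ and $t(7-t^2)\ge6$ on $[1,2]$. It follows that, for all real $t$,

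$$V(t)\min(t^2,1)\le|t|^\theta,\qquad\frac{V(t)}{s(t)^2}\le\frac{7-\min(t^2,4)}6. \tag{16}$$

For $|x|>1$, the first bound in (16) and (15) prove the lemma.

For $|x|<1$, observe that

$$\tfrac12\bigl[\min((x+t)^2,4)+\min((x-t)^2,4)\bigr]\ge x^2+\min(t^2,1).$$

Indeed, the left side is $x^2+t^2$ if neither square exceeds $4$, and is at least $2$ otherwise. The second bound in (16) and the symmetry of $n$ now give

$$\mathbb E[V(\Phi_n(x))J_n(x)^2]\le V(x)-\tfrac{\gamma^2}6\,\mathbb E\min(n^2,\gamma_0^{-2}).$$

Since $V(x)\le7/6$, the lemma follows after decreasing $c$. ∎

#### 2) Proof of part (a)

The constants $C_1,C_2,C_3$ below depend only on $\gamma_0$.

*Step 1: the two networks stay close.* Define two metrics on $\mathbb R^d$ by

$$\ell(x,y)^2=\sum_j\Bigl(\int_{x_j}^{y_j}\frac{dt}{s(t)}\Bigr)^2,\qquad\ell_V(x,y)^2=\sum_j\Bigl(\int_{x_j}^{y_j}\frac{V(t)^{1/p}}{s(t)}\,dt\Bigr)^2.$$

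We have $\ell\le\ell_V$, $\ell(x,y)\le\|x-y\|_2$ and $\ell_V(x,y)\le\frac76\|x-y\|_2$. Apply $\Phi_n$ coordinatewise, with $n\sim\mathcal N(0,I)$. Since $J_n\le1$,

$$\ell(\Phi_n(x),\Phi_n(y))\le\ell(x,y)\quad\text{for every }n. \tag{17}$$

In coordinate $j$, the $\ell_V$-distance between the images is at most the integral of $V(\Phi_{n_j}(t))^{1/p}J_{n_j}(t)/s(t)$ between $x_j$ and $y_j$. By Lemma 3 and $J^p\le J^2$, the integrand has $L^p$ norm at most $(1-c\gamma^2/p)V(t)^{1/p}/s(t)$.

Apply Minkowski's inequality to this integral, and then in $L^{p/2}$ to the sum over coordinates. We obtain

$$\|\ell_V(\Phi_n(x),\Phi_n(y))\|_{L^p}\le(1-c\gamma^2/p)\,\ell_V(x,y).$$

Run the two networks with the same noise, and call their states $x^i$ and $y^i$. Adding the residual mappings increases $\ell_V$ by at most $3B$. By induction, $\|\ell_V(x^i,y^i)\|_{L^p}\le3Bp/(c\gamma^2)$ for every $i$.

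Put $M_0=\min(M,\lceil p/\gamma^2\rceil)$ and $C_1=3e/c$. With probability at least $1-e^{-p}$,

$$\ell(x^{M-M_0},y^{M-M_0})\le C_1BM_0. \tag{18}$$

If $M_0=M$, the left side is zero. Otherwise, this is Markov's inequality.

*Step 2: the last $M_0$ layers hide the difference.* Condition on two states that satisfy (18). Let $F^i$ be the residual mappings of the first network, and put $\rho=(C_1+2)B$.

We define an auxiliary path, starting at $z^{M-M_0}=y^{M-M_0}$. The metric $\ell$ is Euclidean after a coordinatewise change of variables. Move $z^i$ toward $x^i$ along the $\ell$-segment by the distance $\min(\rho,\ell(x^i,z^i))$, and call the result $\hat z^i$. Then set

$$z^{i+1}=\Phi_{n^i}(\hat z^i)+F^i(\hat z^i).$$

If $\ell(x^i,z^i)\le\rho$, then $z^{i+1}=x^{i+1}$. Otherwise, (17) shows that the distance decreases by at least $\rho-2B=C_1B$. By (18), $z^M=x^M$.

The path of $z$ up to layer $i$ determines the noise used so far, and hence $x^i$ and $\hat z^i$. Given this path, $z^{i+1}$ is Gaussian with mean $\hat z^i+F^i(\hat z^i)$ and standard deviations $\gamma s(\hat z^i_j)$. We compare this law with the transition of the second network from $z^i$.

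Let $\alpha=1+2p/\epsilon\le3p/\epsilon$. The hypothesis reads $B\le\gamma^2\epsilon/(Cp)$, so $\alpha\rho\le1/8$ when $C$ is large. Let $\rho_j$ be the $\ell$-distance moved in coordinate $j$, so that $\sum_j\rho_j^2\le\rho^2$. Because $s$ is $1$-Lipschitz and $\rho_j\le1$,

$$\bigl|\log\bigl(s(\hat z_j^i)/s(z_j^i)\bigr)\bigr|\le\rho_j,\qquad|\hat z_j^i-z_j^i|\le e\rho_j\,s(z_j^i).$$

By Lemma 2, summed over the coordinates, the divergence between the two transitions is at most

$$\alpha(e\rho+2B)^2/\gamma^2+5\alpha\rho^2\le C_2\alpha B^2/\gamma^2.$$

Compose over the $M_0$ layers and keep only the last state. The conditional laws of the two outputs then satisfy

$$D_\alpha\le C_3\alpha pB^2/\gamma^4\le3C_3\epsilon/C^2\le\epsilon/2$$

when $C$ is large. Since $p/(\alpha-1)=\epsilon/2$, these conditional laws obey the DP inequality with parameters $(\epsilon,e^{-p})$.

Average over the conditioning and add the probability that (18) fails. This gives $\mathbb P(x^M\in O)\le e^\epsilon\mathbb P(y^M\in O)+2e^{-p}$, and $2e^{-p}\le\delta$. Exchanging the networks completes the proof. ∎

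#### 3) Proof of part (b)

Since $\lambda(\gamma)>0$, there are $\theta,B_0\in(0,1)$ with $\mathbb E|1-B_0+\gamma n|^{-\theta}<1$. Put

$$\zeta=\max\bigl\{\mathbb E|1-B_0+\gamma n|^{-\theta},\ \mathbb E\,s(\gamma n)^{-\theta}\bigr\}<1.$$

For large $C$, the hypothesis implies $B\le B_0$.

If $\varphi\ge0$ is even and nonincreasing on $(0,\infty)$, then $\mathbb E\varphi(b+\gamma n)$ is nonincreasing in $|b|$. When $|x^i_j|\ge1$, we have $s(x_j^{i+1})\ge s(x_j^i)\,|b+\gamma n_j^i|$, where $b$ is determined by the past and $|b|\ge1-B_0$. When $|x_j^i|<1$, the next value is conditionally Gaussian with variance $\gamma^2$. In both cases,

$$\mathbb E[s(x_j^{i+1})^{-\theta}\mid x^i]\le\zeta\,s(x_j^i)^{-\theta}.$$

Hence $\mathbb E\,s(x_j^i)^{-2}\le\zeta^i$.

Choose an integer $M_0=O_\gamma(\log(8d/\delta))$ with $d\zeta^{M_0}/(1-\zeta)\le\delta/2$. By Markov's inequality, with probability at least $1-\delta/2$,

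$$\sum_{i\ge M_0}\sum_js(x_j^i)^{-2}\le1. \tag{19}$$

Let $a^i$ be the difference of the two residual mappings at $x^i$, divided coordinatewise by $\gamma s(x^i)$. Under the first network, the log-likelihood ratio of the trajectories is

$$\sum_i\langle a^i,n^i\rangle+\tfrac12Q,\qquad Q=\sum_i\|a^i\|_2^2.$$

On the event (19), $Q\le Q_0:=4B^2(M_0+1)/\gamma^2$. The exponential martingale inequality gives

$$\mathbb P\Bigl(\sum_i\langle a^i,n^i\rangle>\sqrt{2Q_0p},\ Q\le Q_0\Bigr)\le e^{-p}.$$

So, with probability at least $1-\delta$, the log-likelihood ratio is at most $\sqrt{2Q_0p}+Q_0/2$. This is at most $\epsilon$ when $C$ is large. The $(\epsilon,\delta)$ inequality for trajectories follows, and exchanging the networks gives the reverse one. ∎

## V. Concluding Remarks

We showed that the pure prediction privacy of the residual perturbation SDE is determined by $\int\sigma^{-2}$. Multiplicative noise makes this integral finite, which removes both the depth and the failure probability $\delta$ from the budget. The independence of depth persists in the discrete network for every $\gamma\ne\gamma_*$.

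Three questions remain open. The first is the discrete network at $\gamma=\gamma_*$. The second is whether the factor $\log(1/\delta)$ in Theorem 3(a) can be replaced by its square root. The third is the optimal ensemble budget when $dBm$ is large.
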